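\documentclass[reqno,10pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{pf}{\medskip\par\noindent{\it Proof\ }:}{\hfill$\Box$\medskip\par}
\newenvironment{pf*}[1]{\medskip\par\noindent{\it Proof of #1\ }:}{\hfill$\Box$\medskip\par}
\def\R{\mathbb{R}}
\def\I{\mathcal{I}}
\renewcommand{\theenumi}{\roman{enumi}}

\begin{document}
\begin{center}
\sc\Large A Sharp Perturbed Sums of Squares Theorem for Polynomial Optimization
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\begin{center}
\textbf{Abstract}\\ \smallskip
\begin{minipage}[t]{12cm}
Muramatsu, Waki and Tun\c{c}el proved that if $\rho$ is a strict lower bound of a Polynomial Optimization Problem (POP) with objective $f$, then $f-\rho$ becomes a sum of squares after adding an explicit penalty of order $k$ and a perturbation of size $\epsilon$ and degree $2r$. They gave no bound on $k$ or $r$. We show that, under generic regularity conditions, this polynomial is a sum of squares almost as soon as it is nonnegative. For fixed $\rho$ and $k$ and small $\epsilon$, the delay in $r$ is at most one, which is best possible. When $\rho$, $k$ and $\epsilon$ vary together over an explicit range, the delay stays bounded. Without any regularity or compactness assumption, $r=O(k+\log(1/\epsilon))$ suffices, with an explicit leading term that is exact in the regular case.
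\end{minipage}
\end{center}

\section{Introduction}
\subsection{The perturbed SOS theorem for POP}
Let $f,f_1,\ldots,f_m$ be real polynomials in $n$ variables, with each $f_j$ nonconstant, and suppose that the POP
\begin{equation}\label{pop}
\mbox{minimize } f(x)\ \mbox{ subject to }\ f_j(x)\ge0\quad(j=1,\ldots,m)
\end{equation}
attains its optimal value $f^*$ at $x^*$. The feasible region may be unbounded. We write $\Sigma$ for the cone of sums of squares (SOS), $\|x\|$ and $|x|$ for the maximum and Euclidean norms, $\|p\|_1$ for the $\ell_1$-norm of the coefficients of $p$, and $a^\pm=\max(\pm a,0)$. Set
\[
d=\max_j\deg f_j,\quad b=\max(1,\|x^*\|),\quad B=[-b,b]^n,\quad R_j=\max_B|f_j|.
\]
For $\rho<f^*$ and $\epsilon>0$, define
\[
g_k=f-\rho-\sum_{j=1}^mf_j\Big(1-\frac{f_j}{R_j}\Big)^{2k},\quad
\Theta_{r,b}=1+\sum_{i=1}^n\Big(\frac{x_i}b\Big)^{2r},\quad
\Phi_{k,r}=g_k+\epsilon\Theta_{r,b}.
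\]
The main theorem of Muramatsu, Waki and Tun\c{c}el \cite[Theorem 1]{MWT} says that $g_k>0$ on $B$ for all large $k$, and that for such $k$ and every $\epsilon>0$ there is $\hat r$ with $\Phi_{k,r}\in\Sigma$ for all $r\ge\hat r$. They use it to build semidefinite programming (SDP) relaxations smaller than Lasserre's \cite{L01}, and to explain why inexact solvers can return $f^*$ from a relaxation that is not exact.

\subsection{Problems in the perturbed SOS theorem}
Both uses depend on the size of $\hat r$, which \cite{MWT} leaves open. Its existence comes from the theorem of Lasserre and Netzer \cite{LN} that $p+\epsilon\Theta_{r,1}\in\Sigma$ for large $r$ if $p\ge0$ on $[-1,1]^n$. Rescaling that theorem gives $\hat r=O(\log(1/\epsilon))$ for fixed $\rho$ and $k$, but gives no control as $\rho$ approaches $f^*$.

The closest quantitative result is due to Klep, Magron and Sch\"otz \cite{KMS}. For a globally nonnegative $p$ and a different perturbation, they bound the degree by a power of $\|p\|_1/\epsilon$. Bounds of this type are too weak here, since the norm of $g_k$ typically grows exponentially in $k$.

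The natural benchmark is the necessary condition $\Phi_{k,r}\ge0$ on $\R^n$. We ask how much further $r$ must be increased once this condition holds.

\subsection{Contribution of this paper}
Under generic regularity conditions, the answer is at most one for fixed $\rho,k$ and small $\epsilon$ (Theorem \ref{th:fixed}). It is a constant uniformly over an explicit range of all the parameters (Theorem \ref{th:main}). These statements apply to each individual regular POP, and not only to the worst case. Theorem \ref{th:main} also bounds $k$ and $\hat r$ under the hypotheses of \cite{MWT} alone. We know of no earlier result comparing the two thresholds up to an additive constant.

Section \ref{sec:main} states the results and applies them to SDP relaxations. Section \ref{sec:ex} gives examples showing their limits. Section \ref{sec:ext} proves a general theorem on sums of high powers and then the main results. Further related work is discussed in Section \ref{sec:end}.

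\section{The order of the perturbed SOS relaxation}\label{sec:main}
\subsection{Main results}
Fix $L\ge1$ such that on every compact set
\begin{equation}\label{loj}
\big((f^*-f)^+\big)^L\le c\max_jf_j^-
\end{equation}
for some constant $c$. Such an exponent exists by the \L ojasiewicz inequality \cite[Theorem 2.6.6]{BCR}. Put
\[
u_0=1,\quad u_j=1-\frac{f_j}{R_j},\quad \varphi_\pm=\max_{0\le j\le m}u_j^\pm,\quad \Omega=\{x:\varphi_-(x)\ge\varphi_+(x)\}.
\]
The closed set $\Omega$ is where the negative terms of $g_k$ can dominate, and it is disjoint from $B$. For $\epsilon\in(0,1]$ define
\[
\Gamma(k,\epsilon)=\max\left\{dk,\ \sup_{x\in\Omega}\frac{2k\log\varphi_-(x)+\log(1/\epsilon)}{2\log(\|x\|/b)}\right\}.
\]
Since $\varphi_-$ grows polynomially, $\Gamma(k,\epsilon)=O(k+\log(1/\epsilon))$. Our regularity condition is the following.
\begin{quote}
(REG) If $\varphi_-(z)=\varphi_+(z)$, there is $w\in\R^n$ such that $\partial_w(u_i+u_j)(z)<0$ for all $i,j$ with $u_i(z)=\varphi_+(z)=-u_j(z)$.
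\end{quote}
For $m=1$ it says that $2R_1$ is a regular value of $f_1$.

\begin{theorem}\label{th:main}
For every $\eta>0$ there is $C$, depending only on $\eta$, $L$, $b$ and the POP, with the following property. Let $\delta=f^*-\rho\in(0,1]$, $\epsilon\in(0,1]$ and
\begin{equation}\label{kcond}
k\ge C\delta^{-L}\big(1+(L-1)\log(1/\delta)\big).
\end{equation}
\begin{enumerate}
\item The polynomial $g_k$ is positive on $B$.
\item If $r\ge\Gamma(k,\epsilon)+\eta(k+\log(1/\epsilon))$, then $\Phi_{k,r}\in\Sigma$.
\item Assume (REG). If $dk\le r\le\Gamma(k,\epsilon)-\eta(k+\log(1/\epsilon))$, then $\Phi_{k,r}$ takes a negative value.
\item Assume (REG), and let
\begin{equation}\label{adm}
r\ge\max\{(d+\eta)k,\ \eta\log(1/\epsilon)\}.
\end{equation}
If $\Phi_{k,r}\ge0$ on $\R^n$, then $\Phi_{k,s}\in\Sigma$ for every $s\ge r+C$.
\end{enumerate}
\end{theorem}

The restriction $r\ge dk$ is already present in the relaxation of \cite{MWT}, since the penalty terms have degree up to $(2k+1)d$. When $g=g_k$ is fixed, the additive constant can be taken to be one.

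\begin{theorem}\label{th:fixed}
Let $g$ be a polynomial that is positive on $B$, has a real zero, and satisfies $\nabla g\ne0$ at all its real zeros. Let $\epsilon_r^+$ and $\epsilon_r^\Sigma$ be the least $\epsilon$ for which $g+\epsilon\Theta_{r,b}$ is nonnegative and SOS, respectively. Then $\epsilon^\Sigma_r/\epsilon^+_r\to1$ as $r\to\infty$. Moreover, there is $r_0$ such that, for all $r\ge r_0$ and $\epsilon>0$,
\[
g+\epsilon\Theta_{r,b}\ge0\mbox{ on }\R^n\quad\Longrightarrow\quad g+\epsilon\Theta_{s,b}\in\Sigma\ \mbox{ for every }s\ge r+1.
\]
\end{theorem}

For small $\epsilon$, nonnegativity forces $r\ge r_0$. The best $\hat r$ is then either the first order at which the polynomial is nonnegative, or the next one. Both theorems are proved in Section \ref{sec:ext}.

The regularity hypotheses are generic. A polynomial has finitely many critical values, so for each $k$ the gradient condition on $g_k$ excludes only finitely many $\rho$. As for (REG), our proofs use only that $R_j\ge\max_B|f_j|$, and the condition can always be achieved by enlarging these constants slightly.

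\begin{proposition}
If every $R_j$ is replaced by $tR_j$, then (REG) holds for all but finitely many $t\ge1$.
\end{proposition}
\begin{pf}
Let $F_0=0$, $F_j=f_j/R_j$ and $h=\min_iF_i+\max_jF_j$. After the replacement, $\varphi_-=\varphi_+$ means $h=2t$. Partition $\R^n$ into finitely many smooth semialgebraic manifolds on each of which the minimizing and maximizing index sets are constant. On each piece, $h=F_i+F_j$ for all such $i,j$, and $h$ has finitely many critical values by the semialgebraic Sard theorem \cite[Chapter 9]{BCR}. If $2t$ is none of these values, take for $w$ a tangent vector with $\partial_wh>0$.
\end{pf}

\subsection{Application to the SDP relaxation}
Following \cite{MWT}, let $\hat\rho(\epsilon,k,r)$ be the supremum of all $\rho$ such that $f-\rho+\epsilon\Theta_{r,b}-\sum_j\sigma_jf_j$ is an SOS of degree at most $2r$. Here $\sigma_j$ ranges over the sums of squares of polynomials supported in the $k$-fold Minkowski sum of $\mathrm{supp}(f_j)\cup\{0\}$. The next result makes \cite[Theorem 2]{MWT} quantitative.

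\begin{corollary}
There is $C$ such that, for $k\ge C$, $\epsilon\in(0,1]$ and $r\ge C(k+\log(1/\epsilon))$,
\[
f^*-C\Big(\frac{\log k}k\Big)^{1/L}\le\hat\rho(\epsilon,k,r)\le f^*+(n+1)\epsilon.
\]
\end{corollary}
\begin{pf}
Condition \eqref{kcond} holds when $\delta^L$ is a large multiple of $(\log k)/k$. Theorem \ref{th:main} ii, with $\sigma_j=u_j^{2k}$, gives the lower bound. Evaluating a feasible solution at $x^*$ gives the upper bound.
\end{pf}
Thus a residual that is exponentially small in $r$ is enough to make a nearly optimal $\rho$ feasible.

\section{Examples}\label{sec:ex}
In all three examples $x^*=0$, $f^*=0$ and $b=R_1=1$. We use the Motzkin form $\mathcal M=x_1^4x_2^2+x_1^2x_2^4+x_3^6-3x_1^2x_2^2x_3^2$, which is nonnegative and not SOS.

\subsection{The order of the penalty}
For an integer $L\ge1$, minimize $4x$ subject to $-(-x)^L\ge0$. Then \eqref{loj} holds, and $g_k(-\delta)=-3\delta+\delta^L(1+\delta^L)^{2k}$. Positivity on $B$ therefore requires $2k\delta^L>\log3+(L-1)\log(1/\delta)$. So \eqref{kcond} is optimal up to its constant.

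\subsection{The difference between nonnegativity and SOS}
Minimize $\mathcal M$ subject to $x_4\ge0$. Then $\Omega=\{x_4\ge2\}$, (REG) holds, and
\[
\Phi_{k,r}=\mathcal M+\epsilon(x_1^{2r}+x_2^{2r}+x_3^{2r})+q(x_4),\qquad q(t)=\delta-t(1-t)^{2k}+\epsilon(1+t^{2r}).
\]
Let $r\ge2k\ge4$ and take the least $\epsilon$ with $q\ge0$. Then $(1+4^r)^{-1}\le\epsilon\le1$, so \eqref{adm} holds with $\eta=1/2$, and $q$ has a zero $t_0$. The polynomial $\Phi_{k,r}$ is nonnegative. It is not SOS, because its restriction to $x_4=t_0$ has lowest-degree form $\mathcal M$. Hence $s=r$ cannot be allowed in Theorem \ref{th:main} iv or in Theorem \ref{th:fixed}.

\subsection{A POP with empty $\Omega$}
Minimize $\mathcal M$ subject to $-x_4^2\ge0$. Now $g_k>0$ everywhere, but $g_k\notin\Sigma$, since its restriction to $x_4=0$ has leading form $\mathcal M$. The SOS cone of a given degree is closed, so for each $s$ we have $\Phi_{k,s}\notin\Sigma$ when $\epsilon$ is small. Thus Theorem \ref{th:fixed} needs a zero, and the second term in \eqref{adm} cannot simply be omitted.

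\section{Extensions}\label{sec:ext}
We write $p\preceq q$ if $q-p\in\Sigma$. In one variable this is the pointwise order. It is preserved by addition, by multiplication by an SOS, by polynomial substitution, and by integration of bounded measurable families of bounded degree. The letter $c$ denotes positive constants that depend only on the fixed data and may change from line to line.

\subsection{Extension to sums of high powers}
The following theorem turns a pointwise inequality into an SOS representation without raising the degree. Theorem \ref{th:main} will be deduced from it.

\begin{theorem}\label{th:gen}
Fix integers $n,d,D\ge1$, $m\ge0$ and reals $A\ge1$, $\eta>0$. There are $C_0,T\ge1$ with the following property. Let $u_0=1,u_1,\ldots,u_m$ be polynomials of degree at most $d$ and $a_0,\ldots,a_m$ polynomials of degree at most $D$, all of $\ell_1$-norm at most $A$. Let $k\ge1$, $\epsilon\in(0,1]$ and $r\ge C_0$ satisfy \eqref{adm}. Put
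\[
P=\sum_{j=0}^m\Big(a_j^++\frac1k\Big)u_j^{2k},\quad N=\sum_{j=0}^m\Big(a_j^-+\frac1k\Big)u_j^{2k},\quad S_r=\epsilon\sum_{i=1}^nx_i^{2r},
\]
and $g=P-N=\sum_ja_ju_j^{2k}$. If
\begin{equation}\label{hyp}
P+\frac{S_r}{C_0}\ge\Big(1+C_0\frac kr\Big)N\quad\mbox{on }[-T,T]^n,
\end{equation}
then $g+S_r\in\Sigma$.
\end{theorem}

We need two lemmas, which are proved in Appendix \ref{app}. The first collects known facts.

\begin{lemma}\label{lem:sos}
\begin{enumerate}
\item If $\pm p\preceq p'$ and $\pm q\preceq q'$, then $\pm pq\preceq p'q'$.
\item We have $x^{2\alpha}\preceq\sum_ix_i^{2|\alpha|}$, where $|\alpha|=\sum_i\alpha_i$. If $\deg p\le2r$, then $\pm p\preceq\|p\|_1\Theta_{r,1}$.
\item If $X,Y$ are fourth powers of polynomials and $p>q\ge1$ are integers, then
\[
X^p\succeq Y^q\big(1+p(X-1)-q(Y-1)\big).
\]
\end{enumerate}
\end{lemma}

The second concerns a Jackson-type kernel. Fix $T\ge4$ and $D\ge2$, let $Q=[-T,T]^n$, and let $\ell\ge2D$ be odd. With $\mathsf T_\ell$ the Chebyshev polynomial, let $\kappa(t)$ be the multiple of $(\mathsf T_\ell(t/(2T))/t)^6$ whose integral over $[-2T,2T]$ is $1$. For $y\in Q$ define the following sums of squares in $x$:
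\begin{gather*}
J_y=\prod_i\kappa(x_i-y_i),\qquad E=\prod_i\big(1+(4x_i/T)^{8\ell}\big),\\
\Delta_y=1+\ell^2\sum_i\big((x_i-y_i)^2+(x_i-y_i)^{2D}\big).
\end{gather*}
For a function $F$ on $Q$ let $\I_qF=\int_QF(y)J_y\Delta_y^q\,dy$, and put $Z_q=\I_q1$.

\begin{lemma}\label{lem:ker}
The following hold with $c$ independent of $\ell$.
\begin{enumerate}
\item For $q=0,1,2$ there are numbers $\beta_q\in[0,c]$, with $\beta_0=1$, such that $\pm(Z_q-\beta_q)\preceq c\ell^{2q-5}E$.
\item If $\deg p\le D$, $\|p\|_1\le1$ and $y\in Q$, then each of
\[
\ell^2(p-p(y))^2,\qquad\pm\ell(p-p(y)),\qquad\pm\ell^2\big(p-p(y)-\nabla p(y)\cdot(x-y)\big)
\]
is $\preceq c\Delta_y$.
\item Let $F,G:Q\to[0,h]$ be measurable, with $F(y)\le F(y')+\ell G(y')|y-y'|$ for all $y,y'$. Then $\I_1F\preceq c(\I_0F+\I_1G+hE^2/\ell)$.
\end{enumerate}
\end{lemma}

The proof of Theorem \ref{th:gen} localizes with $J_y$. At each $y$, Lemma \ref{lem:sos} iii lets the positive terms and the perturbation cover the negative terms, with an error proportional to $\Delta_y$. Lemma \ref{lem:ker} iii then absorbs this error on average.

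\begin{pf*}{Theorem \ref{th:gen}}
Put $M_j=u_j^{2k}$ and $W=\sum_jM_j$. Note that $k\le r$, that $kN\ge W\ge1$, and that \eqref{hyp} reads $g+S_r/C_0\ge C_0kN/r$.

\smallskip\noindent\emph{Step 1: reductions.}
It suffices to prove the weaker conclusion
\begin{equation}\label{weak}
g+S_r+C_1W/r\in\Sigma
\end{equation}
with a constant $C_1$. Indeed, we can then apply it, with $A+1$ in place of $A$, to the coefficients $a_j-C_1/r$. This lowers $g$ by at most $C_1kN/r$ and raises $kN$ by at most $C_1kN$, and a larger $C_0$ covers both changes.

In proving \eqref{weak} we may assume $\epsilon=1$, $8\mid k$ and $4\mid r$, at the cost of changing the constants:
\begin{itemize}
\item Rescale $x$ by the factor $\epsilon^{-1/(2r)}\in[1,e^{1/(2\eta)}]$.
\item If $k\ge8$, take $k'=8\lfloor k/8\rfloor$, absorb $u_j^{2(k-k')}$ into $a_j$, and note that $u_j^{2k'}\preceq1+u_j^{2k}$. If $k<8$, take $m=0$, $a_0=g$, $k'=8$. In both cases $g$ is unchanged, and the new quantities satisfy $W'\preceq cW$ and, on the box, $k'N'\le ckN$.
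\item For $r'=4\lfloor r/4\rfloor$, Young's inequality gives $S_{r'}\preceq S_r+3n/r$. Also $S_r\le T^6S_{r'}$ on the box, and $r'\ge(d+\eta/2)k'$ for large $r$.
\end{itemize}

Enlarge $D$ so that $D\ge8d$, and let $\ell$ be the largest odd integer with $8n\ell\le\eta r/(d+\eta)$. Then $dk+8n\ell\le r\le c\ell$. Fix $T\ge4$ with $(T/4)^{8\ell}\ge A^{2r}$ for all large $r$. The polynomial $W(E^2-1)$ has degree at most $2r$ and norm at most $(m+1)4^n$. By Lemma \ref{lem:sos} ii,
\begin{equation}\label{absorb}
WE^2\preceq c(W+S_r).
\end{equation}
Let $\Lambda\ge1$ be a constant to be fixed in Step 5. The constants $c$ will not depend on $\Lambda$, whereas $C_0$, and hence $r$, will be large in terms of $\Lambda$. Write $p\gtrsim q$ if $p+C'WE^2/r\succeq q$ for a constant $C'$ that may depend on $\Lambda$. By \eqref{absorb}, it suffices to show $g+S_r/2\gtrsim0$.

\smallskip\noindent\emph{Step 2: localization.}
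For $y\in Q$, let $U_j=u_j/u_j(y)$ if $|u_j(y)|>1/2$, and $U_j=1$ otherwise. These polynomials have bounded norm, and $U_j(y)=1$. We claim that
\begin{equation}\label{freeze}
\pm\big(M_j-M_j(y)U_j^{2k}\big)\preceq c\Delta_yW/r.
\end{equation}
In the first case the left side is zero. For the second, if $|v|\le1/2$ and $t\in\R$, then
\[
|t^{2k}-v^{2k}|\le c|t-v|(1+t^{2k})\le c\ell^{-1}\big(1+\ell^2(t-v)^2\big)(1+t^{2k}),
\]
as one sees by separating $|t|\le3/4$ from $|t|>3/4$. The outer inequality is univariate in $t$, so it holds in the order $\preceq$. Substitute $t=u_j$, $v=u_j(y)$ and apply Lemma \ref{lem:ker} ii.

Put $\pi_j=a_j^++1/k$, $\nu_j=a_j^-+1/k$ and
\[
P_y=\sum_j\pi_j(y)M_j(y)U_j^{2k},\qquad N_y=\sum_j\nu_j(y)M_j(y)U_j^{2k}.
\]
By \eqref{freeze} and Lemma \ref{lem:ker} ii, $\pm(g-P_y+N_y)\preceq c\Delta_yW/r$. Multiply by $J_y$ and integrate. Since $\pm a_j\preceq cE$, we have $\pm g\preceq cWE$, so Lemmas \ref{lem:sos} i and \ref{lem:ker} i allow us to replace $gZ_0$ by $g$. This gives
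\begin{equation}\label{loc}
g\gtrsim\int_QJ_y(P_y-N_y)\,dy.
\end{equation}

\smallskip\noindent\emph{Step 3: the positive terms.}
Let $\lambda=\Lambda k/r$ and $\theta(y)=\min\{1,e^{-\lambda}P(y)/N(y)\}$. Apply Lemma \ref{lem:sos} iii with $p=k/2$, $q=k/4$, $X=e^{\lambda/p}U_i^4$ and $Y=U_j^8$. We have $p(e^{\lambda/p}-1)\ge\lambda$ and $\lambda/p\le1$. Lemma \ref{lem:ker} ii, applied to $U_i^4$ and $U_j^8$, therefore yields
\[
e^\lambda U_i^{2k}\succeq U_j^{2k}\Big(1+\frac kr(\Lambda-c\Delta_y)\Big)\qquad(0\le i,j\le m).
\]
Multiply by the value at $y$ of $\theta\pi_iM_i\nu_jM_j/P$ and sum over $i,j$. As $\theta e^\lambda N/P\le1$, we obtain
\begin{equation}\label{pay1}
P_y\succeq\theta(y)N_y\Big(1+\frac kr(\Lambda-c\Delta_y)\Big).
\end{equation}

\smallskip\noindent\emph{Step 4: the perturbation.}
Partition $\{y\in Q:\theta(y)<1\}$ into measurable sets $Q_1,\ldots,Q_n$ with $|y_i|=\|y\|$ on $Q_i$. On these sets,
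\[
(1-\theta)N\le e^\lambda N-P\le(1+e^\Lambda k/r)N-P.
\]
If $C_0\ge e^\Lambda+1$, then \eqref{hyp} gives $ny_i^{2r}/C_0\ge(1-\theta(y))N(y)+1/r$ on $Q_i$. Let $t_j(y)\ge0$ be defined by $t_j^2=(1-\theta)\nu_jM_j$. For $C_0$ large it follows that
\[
|y_i|\ge1/2,\qquad y_i^r\ge(m+1)e^\Lambda t_j(y)\qquad(y\in Q_i).
\]
Fix $i,j$. For $y\in Q_i$ put $V=x_i/y_i$ and $h_y=t_j(y)U_j^k$, and put $h_y=0$ elsewhere. Apply Lemma \ref{lem:sos} iii with $p=r/4$, $q=k/8$, $X=e^{\Lambda/p}V^4$ and $Y=U_j^8$. As in Step 3, $e^\Lambda V^r\succeq U_j^k(1+\Lambda-c\Delta_y)$. Since $V^r$ and $U_j^k$ are squares,
\[
x_i^rh_y=y_i^rt_j(y)V^rU_j^k\succeq(m+1)h_y^2(1+\Lambda-c\Delta_y).
\]
Let $I=\int J_yh_y\,dy$. Then $x_i^{2r}\succeq2x_i^rI-I^2$, and
\[
Z_0\int J_yh_y^2\,dy-I^2=\frac12\iint J_yJ_{y'}(h_y-h_{y'})^2\,dy\,dy'\in\Sigma.
\]
Hence $x_i^{2r}\succeq\int J_yh_y^2\,[2(m+1)(1+\Lambda-c\Delta_y)-Z_0]\,dy$. Sum over $i,j$ and divide by $2(m+1)$. The polynomials $h_y^2$ add up to $(1-\theta(y))N_y$. Since $0\preceq N_y\preceq c\Delta_yW$ by \eqref{freeze}, Lemma \ref{lem:ker} i lets us replace $Z_0$ by $1$, and then by $\Delta_y$. Thus
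\begin{equation}\label{pay2}
S_r/2\gtrsim\int_QJ_y(1-\theta(y))N_y(1+\Lambda-c\Delta_y)\,dy.
\end{equation}

\smallskip\noindent\emph{Step 5: averaging.}
Let $\omega=1-\theta+\theta k/r\in[k/r,1]$. Combine \eqref{loc}, \eqref{pay1} and \eqref{pay2}, and then use \eqref{freeze} together with $Z_2\preceq cE$:
\begin{equation}\label{total}
g+\frac{S_r}2\gtrsim\int_Q\omega(y)J_yN_y(\Lambda-c\Delta_y)\,dy\gtrsim\sum_jM_j\big(\Lambda\I_0(\nu_j\omega)-c\I_1(\nu_j\omega)\big).
\end{equation}
We have
\begin{equation}\label{der}
k|u_j|^{2k-1}\le2kM_j+1
\end{equation}
and $W\le k\min(P,N)$. Consequently $\log P$ and $\log N$ are $ck$-Lipschitz on $Q$, and so are $\theta$ and $\omega$. As $\nu_j$ is $c$-Lipschitz and $k\nu_j\ge1$,
\[
(\nu_j\omega)(y)\le(\nu_j\omega)(y')+ck\nu_j(y')|y-y'|.
\]
Apply Lemma \ref{lem:ker} iii first to $(F,G)=(\nu_j\omega,ck\nu_j/\ell)$ and then to $(\nu_j,c/\ell)$. Using $k/r\le\omega$, we get
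\[
\I_1(\nu_j\omega)\preceq c\I_0(\nu_j\omega)+c\frac kr\I_1\nu_j+\frac{cE^2}r\preceq c\I_0(\nu_j\omega)+\frac{cE^2}r.
\]
These constants do not depend on $\Lambda$. For $\Lambda$ large, the right side of \eqref{total} is therefore $\gtrsim0$.
\end{pf*}

A first consequence is the optimal rate in the theorem of Lasserre and Netzer.

\begin{corollary}
There is $C=C(n,D)$ such that $p+(C/r)\|p\|_1\Theta_{r,1}\in\Sigma$ whenever $p\ge0$ on $[-1,1]^n$ and $\deg p\le D\le2r$. The order $1/r$ cannot be improved.
\end{corollary}
\begin{pf}
Let $\|p\|_1=1$. For $r\le C$ use Lemma \ref{lem:sos} ii. Otherwise apply Theorem \ref{th:gen} with $m=0$, $k=d=\eta=1$, $\epsilon=C/r$ and $a_0=p+\epsilon$. On the box, $N\le c$, $p\ge-c(\|x\|-1)^+$ and $S_r\ge2C(\|x\|-1)^+$, so \eqref{hyp} holds for large $C$. For optimality, take $p=1-x_1^2$ and evaluate at $(\sqrt{1+1/r},0,\ldots,0)$.
\end{pf}

\subsection{Proof of Theorem \ref{th:main}}
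Rescale so that $b=1$. We use Theorem \ref{th:gen} with $a_0=f-\rho+\epsilon$ and $a_j=-f_j=R_j(u_j-1)$, so that $\Phi_{k,r}=P-N+S_r$. Let $A,C_0,T$ be the corresponding constants. Enlarge $T$ so that $(e^{-1/(2\eta)}T)^{d+\eta}>AT^d$, and let $Q=[-T,T]^n$. Then, under \eqref{adm} and for large $k$,
\begin{equation}\label{bdry}
S_r\ge P\quad\mbox{on }\partial Q.
\end{equation}

\begin{lemma}\label{lem:near}
Let $H\ge1$ and $\epsilon\in[0,1]$. If the constant $C$ in \eqref{kcond} is large enough in terms of $H$, then $k\ge H$ and $P\ge H(a_0^-+\varphi_+^{2k}/k)$ on $Q$.
\end{lemma}
\begin{pf}
Put $v=\varphi_+-1$ and $R=\min_jR_j$. Then $P\ge a_0^++Rv\varphi_+^{2k}$, and $k\ge k\delta^L\ge C$.

Suppose $a_0\ge\delta/2$. If $v\ge H/(Rk)$, the claim is immediate. Otherwise $H\varphi_+^{2k}/k\le He^{2H/R}/k\le\delta/2$.

Suppose $a_0<\delta/2$. Then $f^*-f>\delta/2$, so \eqref{loj} gives $v\ge\delta^L/c$ and $a_0^-\le cv^{1/L}\le c\delta^{1-L}v$. Moreover $\varphi_+^{2k}\ge\exp(k\delta^L/c)\ge e^{C/c}\delta^{1-L}$. Hence
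\[
a_0^-+\varphi_+^{2k}/k\le c(e^{-C/c}+1/C)\,v\varphi_+^{2k},
\]
which is at most $P/H$ for large $C$.
\end{pf}

From now on $H$ is large, and $c$ does not depend on it. At a point $x\in Q$, split $P=P'+P''$ and $N=N'+N''$. The single primes collect the indices with $u_j(x)\ge0$, and the double primes collect the others. Lemma \ref{lem:near} and the bound $(1-t)t^{2k}\le1/k$ on $[0,1]$ give
\begin{equation}\label{est}
\begin{gathered}
\varphi_+^{2k}\le kP/H,\qquad N'\le cP/H,\qquad c^{-1}\varphi_-^{2k}\le N''\le c\varphi_-^{2k},\\
P'\le c\varphi_+^{2k},\qquad P''\le c\varphi_-^{2k}/k.
\end{gathered}
\end{equation}
Call $x\in Q$ \emph{critical} if $P(x)\le e^{C_0}N(x)$. At all other points \eqref{hyp} holds automatically. At a critical point, \eqref{est} yields
\begin{equation}\label{crit}
P+N\le c\varphi_-^{2k},\qquad\varphi_+^{2k}\le ck\varphi_-^{2k}.
\end{equation}
By compactness, for large $k$ all critical points lie in any prescribed neighborhood of $\Omega\cap Q$. In particular they satisfy $\|x\|\ge1+1/c$.

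\medskip\noindent\emph{Part i.} Take $\epsilon=0$. On $B$ every $u_j$ is nonnegative, so $N=N'<P$.

\medskip\noindent\emph{Part ii.} Let $\gamma(x)$ be the fraction in the definition of $\Gamma$, so that
\begin{equation}\label{gam}
\epsilon\|x\|^{2r}=\varphi_-(x)^{2k}\|x\|^{2(r-\gamma(x))}.
\end{equation}
We have $\gamma=k\gamma_1+\log(1/\epsilon)\gamma_2$ with fixed functions $\gamma_1,\gamma_2$ that are bounded on $\Omega$ and continuous near it. For large $k$, a critical point therefore satisfies
\[
\gamma(x)\le\Gamma+\tfrac\eta2(k+\log(1/\epsilon))\le r-\eta k/2.
\]
By \eqref{crit} and \eqref{gam}, $S_r\ge(1+1/c)^{\eta k}N/c\ge C_0(1+C_0)N$ there. Thus \eqref{hyp} holds on $Q$. Condition \eqref{adm} holds because $\Gamma\ge dk$, and Theorem \ref{th:gen} applies.

\medskip\noindent\emph{Part iii.} By (REG), the set $\{\varphi_->\varphi_+\}$ is dense in $\Omega$. Choose a finite subset $\Omega_0$ of it whose image under $(\gamma_1,\gamma_2)$ is $\eta/2$-dense in the image of $\Omega$. For large $k$ we have $P-N\le-\varphi_-^{2k}/c$ on $\Omega_0$. If $r$ is as in iii, then $\Gamma>dk$, so some $x\in\Omega_0$ has $\gamma(x)\ge r+\eta k/2$. By \eqref{gam}, $S_r(x)\le n\varphi_-(x)^{2k}\|x\|^{-\eta k}$. Hence $\Phi_{k,r}(x)<0$ for large $k$.

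\medskip\noindent\emph{Part iv.} Consider
\[
\Psi(x,t)=\log N(x)-\log\big(P(x)+e^tS_r(x)\big)+\frac{tk}{Hr}\qquad\mbox{on }Q\times[0,HC_0].
\]
We claim that for some fixed large $H$ we have $\Psi\le0$ in every instance satisfying the hypotheses. Granting this, $t=HC_0$ gives $P+e^{HC_0}S_r\ge(1+C_0k/s)N$ for all $s\ge r$. At critical points,
\[
S_s\ge(1+1/c)^{2(s-r)}S_r/n\ge C_0e^{HC_0}S_r
\]
once $s-r$ exceeds a constant. So \eqref{hyp} holds with $s$ in place of $r$, and $\Phi_{k,s}\in\Sigma$.

Suppose the claim is false. Then there is a sequence of instances with $H\to\infty$, $k\ge H$ and \eqref{est}, in each of which $\Psi$ has a positive maximum at some $(x,t)$. Nonnegativity of $\Phi_{k,r}$ means $\Psi(\cdot,0)\le0$. So $t>0$ and $\partial_t\Psi\ge0$, that is,
\begin{equation}\label{share}
\sigma:=\frac{e^tS_r}{P+e^tS_r}\le\frac k{Hr}\to0.
\end{equation}
Here and below, functions are evaluated at $x$. By \eqref{bdry}, $x$ is interior to $Q$. It is critical because $\Psi>0$, and $N\le P+S_r\le2P$. By \eqref{est} and \eqref{crit}, the quantities $P$, $N$ and $\varphi_-^{2k}$ are within constant factors of one another, and $c^{-1}\varphi_-^{2k}\le\varphi_+^{2k}\le ck\varphi_-^{2k}$. After passing to a subsequence, $x\to z$ with $\varphi_-(z)=\varphi_+(z)$.

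Let $I_\pm=\{j:u_j(z)=\pm\varphi_+(z)\}$ and take $w$ from (REG). Then
\[
\mu_-:=\min_{j\in I_-}\frac{\partial_wu_j(z)}{u_j(z)}\ >\ \mu_+:=\max_{i\in I_+}\frac{\partial_wu_i(z)}{u_i(z)}.
\]
For $j\notin I_+\cup I_-$, the ratio $M_j/\varphi_-^{2k}$ tends to zero. Also $N'=o(N)$ and $P''=o(P)$. Hence the indices in $I_-$ carry a fraction $1-o(1)$ of $N$, and those in $I_+$ carry a fraction $1-o(1)$ of $P$. Differentiating the coefficients $\pi_j,\nu_j$ contributes $O(W)$, which is $o(kP)$ by \eqref{est}. Using \eqref{der} for the minor terms, the one-sided derivatives satisfy
\[
\partial_w\log N\ge2k\mu_--o(k),\qquad\partial_w\log P\le2k\mu_++o(k).
\]
Finally, $\partial_w\log P=O(k)$, and $\partial_w\log S_r=O(r)$ because $\|x\|\ge1$. By \eqref{share},
\[
\partial_w\log(P+e^tS_r)=(1-\sigma)\partial_w\log P+\sigma\partial_w\log S_r\le2k\mu_++o(k).
\]
So $\partial_w\Psi>0$ eventually, which contradicts maximality at an interior point of $Q$. \hfill$\Box$

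\subsection{Proof of Theorem \ref{th:fixed}}
Rescale so that $\min\{\|x\|:g(x)=0\}=1$. Then $b<1$ and $g\ge0$ on $[-1,1]^n$. Let $D=\max(2,\deg g)$, $X_r=\sum_ix_i^{2r}$ and
\[
\mu=\epsilon_r^+b^{-2r}=\sup_x\frac{-g(x)}{b^{2r}+X_r(x)}.
\]
For large $r$ we have $1/(cr)\le\mu\le c/r$. The upper bound follows from $-g\le c(\|x\|-1)^+\|x\|^D$. For the lower bound, evaluate at $z-\nabla g(z)/r$, where $z$ is a zero with $\|z\|=1$.

Take an odd $\ell\sim r^{2/3}$, and put $r'=r-4n\ell$ and $\tau=r^{-5/4}$. We first show that, for some $\mu'=(1+o(1))\mu$,
\begin{equation}\label{rob}
F:=g-\tau+\mu'X_{r'}\ge0\quad\mbox{on }\R^n.
\end{equation}
If $\|x\|\ge1+r^{-3/4}$, then $\mu X_{r'}\ge|g|+1$ for large $r$. It remains to treat points with $\|x\|<1+r^{-3/4}$ and $g(x)<\tau$. These approach the compact set $\{\|z\|=1,\ g(z)=0\}$, on which $\nabla g\ne0$. So there is $x'=x+O(\tau)$ with $g(x')\le g(x)-2\tau$, and
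\[
g(x)-\tau\ge g(x')+\mu b^{2r}\ge-\mu X_r(x').
\]
The triangle inequality for the $2r$-norm gives $X_r(x')\le(1+o(1))X_r(x)$, as $r\tau\to0$. Also $X_r(x)\le(1+r^{-3/4})^{8n\ell}X_{r'}(x)=(1+o(1))X_{r'}(x)$. This proves \eqref{rob}.

Now use Lemma \ref{lem:ker} with $T=4$. For $y\in Q$, let $F_y$ be $F$ with $g$ replaced by its affine Taylor polynomial at $y$. Then $\pm(F-F_y)\preceq c\ell^{-2}\Delta_y$. The polynomial $F_y+c\ell^{-2}\Delta_y$ is thus nonnegative. It is also a sum of univariate polynomials, so subtracting from each its minimum shows that it is SOS. Hence $F+2c\ell^{-2}\Delta_y\in\Sigma$, and integrating against $J_y$ gives $Z_0F+2c\ell^{-2}Z_1\in\Sigma$. By Lemmas \ref{lem:sos} and \ref{lem:ker} i,
\[
F+c\ell^{-2}E\,\Theta_{r',1}\in\Sigma.
\]
The product $E\,\Theta_{r',1}$ has degree $2r$ and bounded norm, so it is $\preceq c(1+X_r)$. By Young's inequality, $X_{r'}\preceq X_r+c\ell/r$. Therefore
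\[
g+(\mu'+c\ell^{-2})X_r+\big(c\ell^{-2}+c\mu\ell/r-\tau\big)\in\Sigma.
\]
The last bracket is negative for large $r$, and $\ell^{-2}=o(\mu)$. So $\epsilon_r^+\le\epsilon_r^\Sigma\le(1+o(1))\epsilon_r^+$.

Where $g<0$ we have $\Theta_{r,b}\ge b^{-2r}$, and the power mean inequality gives $\Theta_{r+1,b}\ge b^{-2}(n+1)^{-1/r}\Theta_{r,b}$. Thus $\epsilon^+_{r+1}\le b\epsilon_r^+$ for large $r$. It follows that $\epsilon_s^\Sigma\le\epsilon_s^+/b\le\epsilon_r^+$ for all $s>r\ge r_0$. \hfill$\Box$

\section{Concluding Remarks}\label{sec:end}
Several ingredients of the proofs come from earlier work. Multipliers of the form $(1-f_j/R_j)^{2k}$ were combined with the \L ojasiewicz inequality by Nie and Schweighofer \cite{NS}, and Lemma \ref{lem:near} is a variant of their argument. Kernel proofs of SOS degree bounds were developed by Fang and Fawzi \cite{FF} and by Laurent and Slot \cite{LS}. Kernels that are themselves sums of squares appear in \cite{GKV,KMS}, and \cite{KMS} also estimates errors in the order $\preceq$. Lemma \ref{lem:sos} iii is a case of Reznick's theory of mediated simplices \cite{R,PR}. What we add is the comparison of terms inside the kernel integral. It makes the error relative to the local size of the terms, so that the norm of $g_k$ does not enter it.

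Optimal worst-case degree bounds for Putinar's theorem were recently obtained in \cite{TB,ZG}. They assume the archimedean condition and allow arbitrary multipliers, and their dependence on $\delta$ is better than the prescribed multipliers permit. We do not improve those bounds, and they do not determine $\hat r$. Cartis and Zhu \cite{CZ} study when a large regularizer of fixed degree makes an SOS bound exact, whereas our perturbation is small and of growing degree. The connection between perturbations and inexact solvers is developed further in \cite{LM}.

Three questions remain. We do not know whether the additive constant in Theorem \ref{th:main} iv can be taken to be one, or whether (REG) can be removed from that part. We have also not treated the sparse and symmetric cone versions in \cite{MWT}.

\appendix
\section{Proofs of Lemmas \ref{lem:sos} and \ref{lem:ker}}\label{app}
\begin{pf*}{Lemma \ref{lem:sos}}
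Part i follows from $2(p'q'\pm pq)=(p'+p)(q'\pm q)+(p'-p)(q'\mp q)$. Hurwitz's theorem (see \cite{R}) states that $\sum_i\alpha_ix_i^{2r}-2rx^\alpha\in\Sigma$ when $|\alpha|=2r$. Part ii follows from it by sign changes and dehomogenization.

For iii, write $X=z_1^4$ and $Y=z_2^4$. Let $v_1=(p,0)$, $v_2=(0,q)$, $v_3=(0,q+1)$, and consider the triangle with vertices $2v_1,2v_2,2v_3$. Every lattice point $\alpha$ of it other than a vertex is the midpoint of two distinct lattice points $\alpha',\alpha''$ of it. Indeed, if the $i$th barycentric coordinate of $\alpha$ is at least $1/2$, take $\alpha'=2v_i$. Otherwise two coordinates, say the $i$th and $j$th, lie in $[1/4,1/2)$, and we take $\alpha'=v_i+v_j$. In both cases $z^{2\alpha}\preceq(z^{2\alpha'}+z^{2\alpha''})/2$.

Iterate this inequality starting from $\alpha=(2,2q)$. The weights are the distributions of a mean-preserving random walk on a finite set, which is absorbed at the vertices almost surely. They therefore converge to the barycentric coordinates $(1,\,p-q-1,\,q)/p$. As the SOS cone of a given degree is closed,
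\[
pXY^q\preceq X^p+(p-q-1)Y^q+qY^{q+1},
\]
which is the assertion.
\end{pf*}

\begin{pf*}{Lemma \ref{lem:ker}}
i. For odd $\ell$ we have $|\mathsf T_\ell(t)|=|\sin(\ell\arcsin t)|$ on $[-1,1]$. So $|\mathsf T_\ell(t)/t|$ is at most $\min(\ell,1/|t|)$ there, and at least $\ell/c$ for $|t|\le1/\ell$. Hence $\kappa(t)\le c\ell(1+\ell|t|)^{-6}$ on $[-2T,2T]$.

Expanding $\Delta_y^q$ writes $Z_q$ as a sum of boundedly many products $\prod_i\zeta_i(x_i)$, each factor having the form
\[
\zeta(t)=\int_{t-T}^{t+T}\kappa(v)\ell^{2a}v^{p}\,dv,\qquad 0\le a\le q,\quad 2a\le p\le4D,\quad p\mbox{ even}.
\]
This is a polynomial of degree at most $8\ell$. Let $\bar\zeta$ be the same integral over $[-2T,2T]$. The bound on $\kappa$ gives $0\le\bar\zeta\le c$, and $|\zeta(t)-\bar\zeta|\le c\ell^{2q-5}$ for $|t|\le T/2$. By Chebyshev's bound for the growth of a polynomial outside an interval,
\[
|\zeta(t)-\bar\zeta|\le c\ell^{2q-5}\big(1+(4t/T)^{8\ell}\big)\qquad(t\in\R).
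\]
This inequality is univariate, so it holds in the order $\preceq$. Write each factor as $\bar\zeta+(\zeta-\bar\zeta)$, expand, and use Lemma \ref{lem:sos} i. For $q=0$ every $\bar\zeta$ equals $1$.

ii. Put $v=x-y$. For $1\le|\alpha|\le D$, Lemma \ref{lem:sos} ii gives
\[
v^{2\alpha}\preceq\sum_i(v_i^2+v_i^{2D})\preceq\ell^{-2}\Delta_y.
\]
The Taylor coefficients of $p$ at $y$ are bounded, so Lagrange's identity gives the first bound. The second follows from $\pm2t\preceq1+t^2$. For the third, write each monomial of degree at least two as $v^{\alpha'}v^{\alpha''}$ with $\alpha',\alpha''\ne0$, and use $\pm2v^{\alpha'}v^{\alpha''}\preceq v^{2\alpha'}+v^{2\alpha''}$.

iii. We have $\ell|y-y'|\preceq\frac12+\ell^2|x-y|^2+\ell^2|x-y'|^2\preceq\Delta_y\Delta_{y'}$. Hence $F(y)\preceq F(y')+G(y')\Delta_y\Delta_{y'}$. Multiplying by $J_y\Delta_yJ_{y'}$ and integrating over $Q\times Q$ gives
\[
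Z_0\,\I_1F\preceq Z_1\,\I_0F+Z_2\,\I_1G.
\]
Each of $\I_1F$, $\I_0F$ and $\I_1G$ lies between $0$ and $chE$ in the order $\preceq$. By part i and Lemma \ref{lem:sos} i, replacing each $Z_q$ by $\beta_q$ costs at most $chE^2/\ell$.
\end{pf*}

\end{document}
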